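\documentclass{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\tdec}{\theta_{\rm dec}}
\newcommand{\tdis}{\theta_{\rm dis}}
\newcommand{\edec}{\theta^{\rm e}_{\rm dec}}
\newcommand{\edis}{\theta^{\rm e}_{\rm dis}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Network dismantling below the decycling threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a light-tailed random graph on $N$ nodes, destroying the giant component takes the same asymptotic fraction $\tdec$ of the nodes as destroying all cycles. We ask how small the largest component can be made when the budget falls short of $\tdec$ by a small amount $\delta$. For random cubic graphs, and for Erd\H os-R\'enyi graphs of average degree $1<d<2.15$, we prove that its relative size is $\exp(-\Theta(1/\delta))$: the optimal percolation transition is of infinite order. On these graphs, dismantling into components of size $C$ takes $\Theta(N/C)$ more nodes than decycling if $C\ll\ln N$, and $\Theta(N/\ln(N/C))$ fewer if $\ln N\ll C\ll N$. At larger degrees we prove that the transition is continuous, but do not determine its order. For edge removal we treat all constant degrees and find the constant. In supercritical Erd\H os-R\'enyi and random regular graphs, a shortfall of $\delta N$ edges leaves at best a component of relative size $\exp(-(\sigma+o(1))/\delta)$, where $e^{\sigma N}$ is the number of cycles of the graph.
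\end{abstract}

\maketitle

\section{Introduction}

A large network usually carries traffic, or an infection, through a single connected component that holds a finite fraction of its $N$ nodes. When nodes are removed this giant component shrinks, and it disappears at some threshold. Any such percolation process raises two questions: where is the threshold, and how does the giant component vanish there? Both have classical answers when the nodes of a random graph are removed blindly. When they are chosen in the best possible way, a problem known as \emph{optimal percolation}~\cite{MM} or \emph{network dismantling}~\cite{BDSZ}, most of the effort has gone into the first question. This paper is about the second.

A set of vertices of a graph $G$ is \emph{$C$-dismantling} if no component with more than $C$ vertices survives its removal, and \emph{decycling} if no cycle survives. Let $N\tdis(G,C)$ and $N\tdec(G)$ be the smallest sizes of such sets. Janson and Thomason~\cite{JT} showed that on Erd\H os-R\'enyi (ER) and random regular graphs the two fractions agree asymptotically when $1\ll C\ll N$. Braunstein, Dall'Asta, Semerjian and Zdeborov\'a~\cite{BDSZ} built on this fact a cavity computation of the threshold. They also gave an algorithm that decycles the graph, breaks the resulting trees, and greedily puts some nodes back. The threshold for edge removal was found in~\cite{BMY}.

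Algorithms based on decycling produce an abrupt transition, in which the giant component stays large almost up to the threshold and then collapses~\cite{BDSZ,MZ,ZZZ}. Cirigliano et al.~\cite{CCKRS} recently studied edge-removal protocols that reach the optimal threshold, and found a discontinuous disappearance of the giant component in all of them. Other heuristics give smoother curves~\cite{CGPP}. These results describe particular sequences of removals, and much less is known about the optimum at a fixed budget. The main open question of~\cite{JT} is whether $\tdis(G,\eps N)$ is asymptotically a strictly decreasing function of $\eps$. A plateau starting at $\eps=0$ would mean a first-order transition, and the results of~\cite{JT} do not exclude it. The edge version at fixed $\eps$ is also left open there. For bounded $C$, cavity computations indicate that $\tdis$ approaches its limit as $1/C$~\cite{Qin}.

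\section{Main contribution}

We determine the behaviour of the optimum near the threshold. Let $L(\delta)$ be the smallest possible fraction of nodes in the largest component after at most $(\tdec(G)-\delta)N$ nodes have been removed. We write whp for ``with probability tending to one as $N\to\infty$''. Let $\beta_1\approx1.793$ be the positive root of $e^\beta=1+\beta+\beta^2$, and put
\[
d_*=\frac{\beta_1}{1-e^{-\beta_1}}\approx 2.151 .
\]

\begin{thm}\label{thm:main}
Let $G$ be a random cubic graph, or an ER graph of fixed average degree $1<d<d_*$. There are constants $c_1,c_2>0$ such that whp
\begin{equation}\label{eq:main}
\frac{c_1}{\ln(N/C)}\le\tdec(G)-\tdis(G,C)\le\frac{c_2}{\ln(N/C)}
\qquad\text{for all } c_2\ln N\le C\le c_1N .
\end{equation}
Consequently $e^{-2c_2/\delta}\le L(\delta)\le e^{-c_1/\delta}$ whp, for every sufficiently small fixed $\delta>0$.
\end{thm}

The optimal giant component thus vanishes faster than any power of $\delta$, which is what we mean by a transition of infinite order. The lower bound in \eqref{eq:main} comes from a deterministic construction. Write
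\[
r(G)=|E|-|V|+(\text{number of components})
\]
for the cycle rank of $G$. Let $G_3$ be the subgraph of the 2-core of $G$ induced by the vertices that have degree at most 3 in the 2-core.

\begin{thm}\label{thm:det}
Let $G$ be any graph on $N$ vertices with $r(G_3)\ge\gamma N>0$, and let $(200/\gamma)\log_2N\le C\le2^{-18}N$. From any decycling set $S$ one can compute in polynomial time a $C$-dismantling set of size at most
\[
|S|-\frac{\gamma N}{50\log_2(N/C)} .
\]
\end{thm}

The construction has three stages.
\begin{itemize}
\item[(1)] \textbf{Reinsertion.} All vertices of $S$ that lie in $G_3$ are put back. Each of them raises the cycle rank by at most two.
\item[(2)] \textbf{Isolation.} Small subgraphs with many cycles are separated from the rest, by removals that each lower the cycle rank by at least two. The cycles inside these subgraphs are kept, and this is the source of the saving.
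\item[(3)] \textbf{Breaking.} What remains is a tree-like arrangement of small blocks, which is cheap to dismantle.
\end{itemize}

Part of the picture holds for all degrees. By a \emph{light-tailed random graph} we mean a uniformly random simple graph with given degrees $d_1,\dots,d_N$ such that, for a constant $D\ge1$, one has $\sum_id_i^2\le DN$ and at least $N/D$ of the degrees are 3 or more. We call it \emph{supercritical} if whp $r(G)\ge\gamma N$ for a constant $\gamma>0$. This covers random $d$-regular graphs with $d\ge3$ and, after conditioning on the degrees, ER graphs with $d>1$.

\begin{thm}\label{thm:all}
For a supercritical light-tailed random graph there are constants $c_1,c_2>0$ such that:
\begin{itemize}
\item[(i)] whp $c_1/C\le\tdis(G,C)-\tdec(G)\le1/C$ for all integers $1\le C\le c_1\ln N$;
\item[(ii)] whp $\tdec(G)-\tdis(G,C)\le c_2/\ln(N/C)$ for all $1\le C\le c_1N$;
\item[(iii)] for every fixed $\eps\in(0,1)$, whp $\tdec(G)-\tdis(G,\eps N)\ge c_1\eps^{c_2}$.
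\end{itemize}
\end{thm}

Part (i) confirms the exponent observed in~\cite{Qin}. On the graphs of Theorem~\ref{thm:main}, it places the change of sign of $\tdis-\tdec$ at $C$ of order $\ln N$. Part (ii) is a quantitative form of the argument of~\cite{JT}. Part (iii) excludes a plateau at $\eps=0$, so the transition is continuous.

For edge removal we obtain the exact constant. Let $N\edis(G,C)$ be the least number of edges whose removal leaves components of size at most $C$. The decycling analogue is $N\edec(G)=r(G)$. Let $Z(G)$ be one plus the number of cycles of $G$.

\begin{thm}\label{thm:edge}
Let $G$ be a light-tailed random graph. For every $\eta>0$ and every sufficiently small fixed $\eps>0$, whp
\[
\left|\,\bigl(\edec(G)-\edis(G,\eps N)\bigr)\ln\frac1\eps-\frac1N\ln Z(G)\right|\le\eta .
\]
For ER graphs with $d>1$, the quantity $\frac1N\ln Z(G)$ lies whp between two positive constants. For random $d$-regular graphs with $d\ge3$ it converges in probability to
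\[
\sigma_d=\ln(d+1)-\frac d2\ln\frac{d+1}{d-1}.
\]
\end{thm}

Cubic graphs illustrate both kinds of removal.
\begin{itemize}
\item Edwards and Farr~\cite{EF} showed that $1/4$ is the worst-case fraction of nodes needed to break a cubic graph into components of large bounded size. Proposition~\ref{prop:rank} below shows that \emph{every} connected cubic graph has a $C$-dismantling set of at most $(N+2)/4-N/(100\log_2(N/C))$ nodes, for $400\log_2N\le C\le2^{-18}N$. Every cubic graph has $\tdec>1/4$, so Theorem~\ref{thm:all}(ii) shows that the correction has the best possible order.
\item Removing $(\frac12-\delta)N$ edges from a random cubic graph leaves at best a largest component of $2^{-(1+o(1))/(2\delta)}N$ nodes, where $N\to\infty$ first and then $\delta\to0$.
\end{itemize}

Some of the ideas have precedents. Growing a dense set by attaching short paths was used in~\cite{LM} to bound the modularity of random cubic graphs. A balance between the entropy of long cycles and a logarithmic cost per cycle governs the threshold for cycle factors in those graphs~\cite{KLW}. The entropy bookkeeping behind Theorem~\ref{thm:edge} is in the spirit of~\cite{JKV,FKNP}. The quantity $\frac1N\ln Z$ was studied with the cavity method in~\cite{MS}.

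\section{The gap between dismantling and decycling}

This section proves Theorem~\ref{thm:all}. Here and in the appendices, probabilities are computed in the configuration model. Since $\sum_id_i^2\le DN$, that model is simple with probability bounded away from zero~\cite{Jsimple}, so statements that hold whp carry over.

Let $r_C(G)$ be the largest cycle rank of a subgraph of $G$ whose components have at most $C$ vertices. What is left after a $C$-dismantling can be made acyclic by removing $r_C(G)$ further edges, or as many vertices. Hence
\begin{equation}\label{eq:gap}
\tdec(G)-\tdis(G,C)\le\frac{r_C(G)}N,\qquad
\edec(G)-\edis(G,C)\le\frac{r_C(G)}N .
\end{equation}
Part (ii) now follows from the next lemma, which is proved in Appendix~\ref{app:first}.

\begin{lem}\label{lem:crude}
For a light-tailed random graph there is $c>0$ such that whp $r_C(G)\le6DN/\ln(N/C)$ for all $1\le C\le cN$.
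\end{lem}

For the other two parts, note that a decycling set $S$ satisfies
$\gamma N\le r(G)\le\sum_{i\in S}d_i\le\sqrt{|S|DN}$. So $|S|\ge3\theta N$, where $\theta=\gamma^2/(3D)$. Fix an integer $\Delta\ge4D/\theta$. At most $\theta N/4$ vertices have degree larger than $\Delta$.

The upper bound in (i) holds because a forest is $C$-dismantled by removing a fraction $1/(C+1)$ of its vertices~\cite[Lemma~2]{JT}. For the lower bound, call a cycle short if its length is at most $c_1\ln N+1$. The expected number of cycles of such a length $j$ is at most $D^{2j}$. So for small $c_1$, whp at most $\sqrt N$ vertices lie on short cycles. Adding them to a minimum $C$-dismantling set gives a decycling set $S$.

Call a tree of $G\setminus S$ large if the $G$-degrees of its vertices sum to more than $\Delta C$. By the Cauchy-Schwarz inequality, $\sum d_i^2\ge\Delta\sum d_i$ on a large tree, so the degrees in all large trees sum to at most $DN/\Delta$. Hence at least $\theta N$ vertices of $S$ have degree at most $\Delta$, lie on no short cycle, and touch no large tree. Each of them sends at most one edge to any tree. Each is adjacent to, or touches a common tree with, at most $\Delta+\Delta^2C$ others. We can therefore choose $\theta N/(3\Delta^2C)$ of them with no such conflicts, and reinserting these creates no cycle. This gives $\tdec\le\tdis+N^{-1/2}-\theta/(3\Delta^2C)$, which proves (i).

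For (iii), let $S$ be a minimum decycling set. It contains an independent set $I$ of at least $\theta N/(\Delta+1)$ vertices of degree at most $\Delta$. Remove at most $\sqrt N$ further vertices so that all remaining trees have at most $\sqrt N$ vertices. Give each tree and each vertex of $I$ one of $k=\lceil2/\eps\rceil$ colours, uniformly and independently. Reinsert $v\in I$ if all the trees it touches have its colour. Every component is then monochromatic, and by Chebyshev's inequality every colour class has whp at most $\eps N$ vertices. The expected number of reinserted vertices is at least $|I|k^{-\Delta}$. So some colouring with small classes reinserts at least half that number, which proves (iii).

\section{Node dismantling}

We use two properties of the cycle rank. It is additive over the blocks of a graph (its bridges and maximal 2-connected subgraphs). Removing a vertex that has $t$ edges in one block lowers it by at least $t-1$.

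\subsection{Small subgraphs with many cycles}

The following lemma iterates the usual argument for finding a short cycle in a cubic graph~\cite{EP}.

\begin{lem}\label{lem:dense}
Let $j\ge1$ be an integer. A connected cubic multigraph on $n\ge4j$ vertices has a connected induced subgraph with cycle rank at least $j$ and at most $2j\log_2(16n/j)$ vertices.
\end{lem}

\begin{proof}
Starting from a single vertex $A_0$, we build connected induced subgraphs $A_0\subseteq\dots\subseteq A_j$ with $r(A_i)\ge i$ and $|A_i|\ge3i$.

Suppose that $r(A_i)=i<j$. Then $m=|A_i|+2-2i\ge i+1$ edges leave $A_i$. Let $t$ be the smallest radius for which the ball around $A_i$ induces a larger cycle rank. It exists because the whole graph has rank $n/2+1$. The layers at distance $1,\dots,t-1$ have exactly $m,2m,\dots,2^{t-2}m$ vertices. Hence $m(2^{t-1}-1)\le n$, and $2^t\le4n/(i+1)$. Some edge of the ball lies neither in $A_i$ nor in a breadth-first forest grown from $A_i$. Adding the forest paths to its two ends raises the cycle rank and uses at most $2t$ new vertices. If $r(A_i)>i$ we skip this step.

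In both cases we then add neighbouring vertices, if needed, to reach $3(i+1)$ vertices. Thus $|A_{i+1}|-|A_i|\le2\log_2(4n/(i+1))$, and
\[
|A_j|\le1+2\log_2\frac{(4n)^j}{j!}\le1+2j\log_2\frac{4en}j\le2j\log_2\frac{16n}j .\qedhere
\]
\end{proof}

\subsection{Isolating the subgraphs}

Fix $j\ge1$. Let $f(H)$ be the least number of vertices whose removal from $H$ leaves only blocks of cycle rank at most $2j$. Then $f(H)$ is at most the sum of $f$ over the blocks of $H$.

A block of rank larger than $2j$ has a vertex with three or more edges in it. Remove such vertices as long as there is such a block. If this takes $s\ge1$ steps, then $r(H)-2(s-1)\ge2j+1$. Therefore
\begin{equation}\label{eq:greedy}
f(H)\le\tfrac12\bigl(r(H)-j\bigr)\qquad\text{whenever } r(H)\ge j .
\end{equation}
The next lemma collects this saving of $j/2$ many times over.

\begin{lem}\label{lem:isolate}
Let $r_0\ge j$ and $\kappa=1/(6\log_2(32r_0/j))$. Every graph $H$ with $r(H)\le r_0$ satisfies $f(H)\le\frac12(1-\kappa)r(H)$.
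\end{lem}

\begin{proof}
We use induction on the number of edges. We may assume that $H$ is 2-connected and that $r=r(H)>2j$. If $H$ has a vertex of degree at least 4, removing it gives $f(H)\le1+\frac12(1-\kappa)(r-3)$. This is enough, since $\kappa\le1/3$.

Otherwise $H$ is a subdivision of a cubic multigraph on $2(r-1)\ge4j$ vertices. Lemma~\ref{lem:dense} gives a connected subgraph $A$ of $H$ with $r(A)\ge j$ that contains at most $a=j/(3\kappa)$ vertices of degree 3 in $H$. At most $a+2-2r(A)\le a$ edges leave $A$.

We now remove vertices outside $A$ one at a time. Let $H'$ be the current graph, and let $H'/A$ be obtained by contracting $A$ to a vertex $*$. Suppose that some block of $H'/A$ containing $*$ has a vertex other than $*$ with three edges in the block. Take such a vertex $v$ closest to $*$ in the block, and remove it. This has two effects.
\begin{itemize}
\item The neighbours of $v$ stay connected to each other in $H'/A$, and hence in $H'$, because $A$ is connected. So $r(H')$ drops by exactly 2.
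\item The block contained a path from $*$ to $v$ whose inner vertices had degree 2 in the block. Every cycle through the first edge of this path passed through $v$. So one edge at $*$ that lay on a cycle of $H'/A$ no longer does.
\end{itemize}
The process therefore stops after $s\le a$ removals. At that point every block of $H'/A$ containing $*$ is a bridge or a cycle.

Let $B$ be the subgraph of $H'$ formed by $A$ and the edges of these cycles. Each of the cycles uses two edges leaving $A$, so $\rho=r(B)$ satisfies $j\le\rho\le a/2+1\le a$. A cycle of $H'$ that meets $A$ lies in $B$, and a cycle that avoids $A$ has no edge in $B$. Hence $B$ is a union of blocks of $H'$, and the other blocks have total rank $r-2s-\rho$. Apply \eqref{eq:greedy} to $B$ and the induction hypothesis to the other blocks:
\[
f(H)\le s+\frac{\rho-j}2+\frac{1-\kappa}2(r-2s-\rho)
=\frac{1-\kappa}2\,r+\frac{\kappa(2s+\rho)-j}2 .
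\]
The last term is at most zero, because $2s+\rho\le3a=j/\kappa$.
\end{proof}

\subsection{Breaking the remainder}

Suppose that all blocks of a graph on at most $N$ vertices have cycle rank at most $\rho$. Then the graph has a $C$-dismantling set of size at most
\begin{equation}\label{eq:break}
(\rho+2)N/C .
\end{equation}
This is the standard separator argument. Each block becomes a forest after the removal of at most $\rho$ vertices, so the graph has a tree decomposition with bags of size at most $\rho+2$. Root it, and take a lowest bag whose subtree covers more than $C$ vertices. Removing this bag separates the other covered vertices from the rest of the graph, in pieces of size at most $C$. Discard them and repeat. There are at most $N/C$ rounds.

\begin{prop}\label{prop:rank}
Let $H$ have at most $N$ vertices and $r(H)\ge\gamma N>0$, and let $(200/\gamma)\log_2N\le C\le2^{-18}N$. Then $H$ has a $C$-dismantling set of size at most
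\[
\frac{r(H)}2-\frac{\gamma N}{50\log_2(N/C)} .
\]
\end{prop}

\begin{proof}
Put $\ell=\log_2(N/C)\ge18$ and $j=\lfloor\gamma C/(200\ell)\rfloor\ge1$. Then $32\gamma N/j\le12800\,\ell\,2^\ell\le2^{2\ell}$. Apply Lemma~\ref{lem:isolate} with $r_0=r(H)$. Since $r/\log_2(32r/j)$ increases with $r\ge j$, it removes at most $r(H)/2-\gamma N/(24\ell)$ vertices. By \eqref{eq:break}, a further $(2j+2)N/C\le\gamma N/(50\ell)$ vertices complete the dismantling. Finally $\frac1{24}-\frac1{50}\ge\frac1{50}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $T=S\cap V(G_3)$, and let $H$ be $G$ with $S\setminus T$ removed. Since $H$ contains $G_3$, we have $r(H)\ge\gamma N$. All cycles of $G$ lie in its 2-core, where each vertex of $T$ has at most three neighbours. Adding $T$ to the forest $G\setminus S$ one vertex at a time therefore shows that $r(H)\le2|T|$. The union of $S\setminus T$ with the set given by Proposition~\ref{prop:rank} has the required size. Every step above is constructive and takes polynomial time.
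\end{proof}

\subsection{Results on random graphs}\label{sec:random}

The upper bound in \eqref{eq:main} is Theorem~\ref{thm:all}(ii). For the lower bound, by Theorem~\ref{thm:det} we only need $r(G_3)$ to be whp of order $N$. For a cubic graph $G_3=G$ and $r(G)>N/2$.

For an ER graph, let $\beta>0$ solve $\beta=d(1-e^{-\beta})$. The 2-core is uniformly distributed given its degrees, and whp it has $(p_j+o(1))N$ vertices of degree $j\ge2$, where $p_j=e^{-\beta}\beta^j/j!$~\cite{CW}. Put $\lambda=\sum_{j\ge2}jp_j=\beta(1-e^{-\beta})$. The graph $G_3$ results from deleting the vertices of degree at least 4.

Janson's theorem on degree-dependent site percolation~\cite[Theorem~3.5]{Jperc} states the following in this case. If $2p_2+6p_3>\lambda$, then the equation $\lambda x=2p_2x+3p_3(2x-x^2)$ has a solution $x\in(0,1)$. The numbers of vertices and edges of the largest component, divided by $N$, converge in probability to
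\[
p_2\bigl(1-(1-x)^2\bigr)+p_3\bigl(1-(1-x)^3\bigr)
\qquad\text{and}\qquad
(2p_2+3p_3)x-\tfrac12\lambda x^2 .
\]
Substituting $\lambda=2p_2+3p_3(2-x)$ shows that the second exceeds the first by $p_3x^3/2>0$. The condition $2p_2+6p_3>\lambda$ reads $1+\beta+\beta^2>e^\beta$, that is, $d<d_*$.

This proves \eqref{eq:main}. The bounds on $L(\delta)$ follow by taking $C=e^{-c_1/\delta}N$ and $C=e^{-2c_2/\delta}N$, which completes the proof of Theorem~\ref{thm:main}.

\subsection{Larger degrees}

We do not know the order of the node transition for regular graphs with $d\ge4$ or for ER graphs with $d\ge d_*$. This includes the value $d=3.5$ used in the experiments of~\cite{BDSZ}. There Theorem~\ref{thm:all} only places $L(\delta)$ between $e^{-O(1/\delta)}$ and a power of $\delta$. The proof of Theorem~\ref{thm:det} gives a sufficient condition for infinite order: some minimum decycling set should have a subset $T$ whose reinsertion creates a cycle rank that is of order $N$ but at most $2|T|$. We have not optimized the constants in Theorem~\ref{thm:det}, and its guarantee applies only at sizes beyond those of current simulations.

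\section{Edge dismantling}

The idea behind Theorem~\ref{thm:edge} is as follows. Fix $k\approx1/\eps$ small groups of connected subgraphs, and look for paths whose two ends attach to the same group. Each such path is worth one edge that need not be cut. A given path qualifies with probability of order $1/k$, so finding one uses up about $\ln k$ of entropy. The total entropy available is that of systems of long disjoint paths.

To make this precise, call a set of edges an \emph{$\alpha$-system} if all its degrees are at most 2 and it has at most $\alpha N$ \emph{ends}, meaning vertices of degree 1. Let $W_\alpha(G)$ be the number of $\alpha$-systems in $G$.

\begin{prop}\label{prop:three}
Let $G$ be a light-tailed random graph and let $\eta>0$. There is $\alpha>0$ such that, for every sufficiently small fixed $\eps$ and with $\Lambda=\ln(1/\eps)$, whp
\begin{align}
\Lambda\, r_{\eps N}(G)&\le\ln W_\alpha(G)+\eta N,\label{eq:a}\\
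\ln W_\alpha(G)&\le\Lambda N\bigl(\edec(G)-\edis(G,\eps N)\bigr)+\eta N,\label{eq:b}\\
\ln W_\alpha(G)&\le\ln Z(G)+\eta N.\label{eq:c}
\end{align}
\end{prop}

Together with \eqref{eq:gap} and the obvious bound $Z\le W_\alpha$, this gives the first statement of Theorem~\ref{thm:edge}, with $2\eta$ in place of $\eta$.

An ER graph with $d>1$ contains one whose average degree lies in $(1,d_*)$. By Section~\ref{sec:random} it has whp a subgraph of maximum degree 3 and cycle rank at least $\gamma N$, for some $\gamma>0$. Every element of the cycle space of this subgraph is an $\alpha$-system, so $W_\alpha\ge2^{\gamma N}$. Then \eqref{eq:c} and $Z\le2^{|E|}$ show that $\ln Z$ has order $N$.

In a random $d$-regular graph, the expected number of cycles of length $xN$ grows exponentially at the rate
\[
-(1-x)\ln(1-x)+x\ln(d-1)+\Bigl(\frac d2-x\Bigr)\ln\Bigl(1-\frac{2x}d\Bigr).
\]
This rate is largest at $x=d/(d+1)$, where it equals $\sigma_d$. Garmo~\cite{Garmo} proved that for fixed $x\in(0,1)$ the number of such cycles, divided by its mean, converges in distribution to a positive random variable. With Markov's inequality this gives $\frac1N\ln Z\to\sigma_d$.

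\medskip

The appendices contain the remaining proofs. Appendix~\ref{app:first} establishes Lemma~\ref{lem:crude} and inequality \eqref{eq:a}. Appendix~\ref{app:heal} shows that the paths of a system can be made much longer at a small cost in entropy. Appendix~\ref{app:ears} uses this to prove \eqref{eq:b} and \eqref{eq:c}. We often use the fact that a set of at most $yN$ elements has at most $(ey/x)^{xN}$ subsets of size at most $xN$, for $x\le y$.

\appendix

\section{Cycles inside small components}\label{app:first}

Let $m\le DN$ be the number of edges, and let $\Lambda=\ln(N/C)$ be large. Let $Y_\rho(G)$ be the number of edge sets of $G$ that form a forest with at most $2\rho$ leaves. We claim that for every integer $\rho\ge N/\Lambda^2$ and every $y>0$,
\begin{equation}\label{eq:first}
\mathbb P\Bigl(r_C(G)\ge\rho+\frac{DN}{\Lambda^2},\ Y_\rho(G)\le y\Bigr)
\le y\,\bigl(e^2D\Lambda^6e^{-\Lambda}\bigr)^\rho .
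\end{equation}

At most $DN/\Lambda^2$ edges meet a vertex of degree larger than $\Lambda^2$. So on this event $G$ has a subgraph that avoids such vertices, has components of size at most $C$, has minimum degree at least 2, and has cycle rank exactly $\rho$. Write it as a spanning forest $F$ plus a set $R$ of $\rho$ edges. Every leaf of $F$ meets $R$, so $F$ has at most $2\rho$ leaves.

We count these pairings $G$ by choosing first $G\setminus R$, then $F$, then $R$. There are $(2m-1)!!\binom m\rho/(2\rho-1)!!$ partial pairings $G\setminus R$. Each one that occurs contains at most $y$ possible forests $F$. Every edge of $R$ joins two half-edges in one component of $F$, which leaves at most $(\Lambda^2C)^\rho$ choices for $R$. The probability is thus at most
\[
y\binom m\rho\frac{(\Lambda^2C)^\rho}{\rho!}\le y\Bigl(\frac{e^2m\Lambda^2C}{\rho^2}\Bigr)^\rho,
\]
which gives \eqref{eq:first}.

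Take $y=2^{DN}$, which always bounds $Y_\rho$, and $\rho=\lceil4DN/\Lambda\rceil$. For large $\Lambda$ the right side of \eqref{eq:first} is at most $e^{-N}$. A union bound over the integers $C$ proves Lemma~\ref{lem:crude}.

Now fix $C=\eps N$ and put $\rho_1=\lfloor6DN/\Lambda\rfloor$. Apply \eqref{eq:first} to every $\rho$ between $N/\Lambda^2$ and $\rho_1$, with $y=(e^\Lambda/\Lambda^7)^\rho$. The probabilities sum to $o(1)$. Hence whp $\rho=\lfloor r_C(G)-DN/\Lambda^2\rfloor$ satisfies either $\rho<N/\Lambda^2$ or $\rho(\Lambda-7\ln\Lambda)\le\ln Y_{\rho_1}(G)$. In both cases
\[
\Lambda\,r_C(G)\le\ln Y_{\rho_1}(G)+O(N\ln\Lambda/\Lambda).
\]
In a forest with at most $2\rho_1$ leaves, at most $6\rho_1$ edges meet a vertex of degree 3 or more. Deleting them leaves a system with at most $8\rho_1$ ends. So for any fixed $\alpha>0$ and small $\eps$ we have $\ln Y_{\rho_1}\le\ln W_\alpha+O(N\ln\Lambda/\Lambda)$. This proves \eqref{eq:a} for every fixed $\alpha$.

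\section{Joining the ends of a path system}\label{app:heal}

The argument uses short augmenting paths, as is done for matchings in~\cite{LN}.

\begin{lem}\label{lem:heal}
Let $\Delta\ge3$, $\alpha_1=\Delta^{-3/2}$ and $0<\alpha'\le\alpha_1$. There is $g=g(\Delta,\alpha')$ such that every graph $H$ with at most $N$ vertices, maximum degree at most $\Delta$ and girth at least $g$ satisfies
\[
\ln W_{\alpha_1}(H)\le\ln W_{\alpha'}(H)+O(\Delta^{-1/2}\ln^2\Delta)\,N,
\]
with an absolute implied constant.
\end{lem}

\begin{proof}
The 2-core of $H$ consists of isolated cycles and of a subdivision of a multigraph $K$ of minimum degree at least 3. Call the paths that correspond to edges of $K$ \emph{threads}. Mark one edge on each thread and on each isolated cycle. The unmarked edges form a forest, so an edge set is determined by its marked edges and its vertices of odd degree. It is therefore enough to turn each $\alpha_1$-system $X$ into an $\alpha'$-system while changing $O(\Delta^{-1/2}\ln\Delta)N$ marked edges.

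First, as long as $X$ has an end that is not a vertex of $K$, delete the edge at that end. This never increases the number of ends. It changes marked edges only on threads or isolated cycles that were partly covered by $X$. Each of these carries its own end of $X$, at a vertex outside $K$ or in a tree hanging from such a vertex, so there are at most $\alpha_1N$ of them. Apart from isolated cycles, which we leave alone, $X$ is now a set of edges of $K$.

Suppose that $X$ has $t>\alpha'N$ ends. Put $\ell=\lceil3\Delta\ln(eN/t)\rceil$, which is at most $\ell_0=\lceil3\Delta\ln(e/\alpha')\rceil$. Call an edge of $K$ \emph{long} if its thread has at least $g/(2\ell_0)$ edges. For large $g$ there are at most $\alpha'N/(4\Delta)$ long edges. Call a walk in $K$ \emph{legal} if
\begin{itemize}
\item it starts at an end, does not backtrack, and uses no long edge;
\item at each inner vertex of $X$-degree 2, at least one of its two edges is in $X$.
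\end{itemize}
By the girth condition, a legal walk with at most $2\ell$ edges is a path. We claim that some legal walk of positive length at most $2\ell$ arrives at an end.

Suppose not. Consider two legal walks of the same length $i\le\ell$ that arrive at a vertex $w$ by different edges. Then $w$ has $X$-degree 2 and neither edge is in $X$. Otherwise one walk followed by the reverse of the other would be legal and would arrive at an end.

Give weight 1 to the edges of $X$ and to the vertices they cover, and weight $1/\Delta$ to all other edges and vertices. Let $\Phi_i$ be the total weight of the vertices reached by legal walks of length $i$, so that $\Phi_0=t$. By the previous paragraph, for $1\le i\le\ell$ the number $\Phi_i$ is at least the total weight of the directed edges that occur as last edges of these walks.

Ignoring for a moment the ban on long edges, a walk can continue as follows.
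\begin{itemize}
\item From an uncovered vertex, along at least two edges.
\item From its starting end, or from a vertex entered along $X$, along one edge in $X$ and at least one outside $X$.
\item From a covered vertex entered from outside $X$, along two edges of $X$.
\end{itemize}
In each case the outgoing weight is at least $1+1/\Delta$ times the weight of the vertex. The directed long edges have total weight at most $\alpha'N/(2\Delta)$. By induction, $\Phi_{i+1}\ge(1+\frac1{2\Delta})\Phi_i$ for $i<\ell$. Hence $\Phi_\ell\ge te^{\ell/(3\Delta)}>N$, which is impossible. This proves the claim.

Take a shortest walk $P$ as in the claim, and replace $X$ by its symmetric difference with $P$. All degrees stay at most 2, and there are two fewer ends. Repeat until at most $\alpha'N$ ends remain. The number of changed edges of $K$ is at most
\[
\sum_{1\le t\le\alpha_1N}8\Delta\ln\frac{eN}t\le8\Delta\alpha_1N\ln\frac{e^2}{\alpha_1}=O(\Delta^{-1/2}\ln\Delta)\,N .\qedhere
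\]
\end{proof}

\section{From path systems to dismantling sets and cycles}\label{app:ears}

Given $\eta$, we choose in this order a large integer $\Delta$, a small $\zeta>0$, a small $\eps>0$ and a large $g$. Then we let $N\to\infty$. Put
\[
\alpha=\Delta^{-2},\qquad\Lambda=\ln(1/\eps),\qquad k=\lceil\Lambda^4/\eps\rceil,\qquad h=\lceil\Lambda^2\rceil .
\]
We write $x\lesssim y$ when these choices ensure that whp $x\le y+\eta N/10$.

\subsection{Setting aside random chords}

Fix a set $M$ of $\lfloor N/\Delta^2\rfloor$ vertices of degree at least 3. At each $v\in M$ designate two \emph{through} half-edges and a third half-edge $v^*$. Splicing the two through half-edges at each $v\in M$ turns $G$ into a uniform pairing $\Pi$ of all the other half-edges. Each edge of $\Pi$ corresponds to a walk in $G$, and carries the list of vertices of $M$ at which that walk was spliced. A vertex of $M$ occurs in at most one list. Given $\Pi$, the law of the lists is invariant under permutations of the edges of $\Pi$.

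A \emph{chord} is an edge $v^*w^*$ of $\Pi$ such that $v$ and $w$ are each alone in a list. It links the two edges of $\Pi$ that carry $v$ and $w$. These links form a matching $\M$ on the edge set of $\Pi$. By the invariance just noted, $\M$ is uniform given $\Pi$ and its size.

Whp $|\M|\ge cN$, where $c>0$ depends only on $\Delta$ and $D$. To see this, count the pairs $v,w\in M$ for which $v^*w^*$ is an edge of $G$ and none of their through half-edges is paired with a through half-edge. The expected count has order $N$. A switching changes it by $O(1)$, so it is concentrated~\cite[Theorem~2.19]{Wormald}.

Let $G_0$ be the graph of $\Pi$ after deleting $M$, all vertices of degree larger than $\Delta$, and one vertex from each cycle shorter than $g$. Whp the last step deletes $o(N)$ vertices. The graph $G$ contains a subdivision of $G_0$. The chords that link two edges of $G_0$ are disjoint paths of $G$, which meet this subdivision only in the midpoints of the linked edges.

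\subsection{Hubs and words}

Everything in this subsection depends on $\Pi$ only. Choose $J=k\lfloor N/(\Delta^2hk)\rfloor$ vertex-disjoint paths of $h$ edges in $G_0$, called \emph{hubs}, and divide them into $k$ equal groups. If there are not that many, take a maximal family instead. Let $H$ be $G_0$ without the vertices of the hubs.

Only $O(DN/\Delta^2)$ vertices of $G$ are missing from $H$. Restricting an $\alpha$-system of $G$ to $H$ deletes at most two edges per missing vertex, and gives a $\Delta^{-3/2}$-system. Together with Lemma~\ref{lem:heal}, this shows
\[
\ln W_\alpha(G)\lesssim\ln W_{\Delta^{-3/2}}(H)\lesssim\ln W_{h^{-2}}(H).
\]

Take $g\ge2h^2$. An $h^{-2}$-system of $H$ then consists of at most $N/h^2$ paths and cycles. Cut it into at most $N/h$ edge-disjoint directed paths of $h$ edges, called \emph{segments}, and at most $N/h$ leftover edges. There are $\exp(O(N\ln(\Delta h)/h))$ possibilities for the set of leftover edges and the set of first directed edges of the segments. Let $\F$ be a largest class of systems that share both sets. Then
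\[
\ln W_{h^{-2}}(H)\lesssim\ln|\F| .
\]

Order the segments by their first edges. A member of $\F$ is then determined by a \emph{word}, namely the list of the directed edges of its segments. No edge occurs twice in a word, and $\ln|\F|\le N\ln\Delta$. If we found fewer than $J$ hubs, then $H$ has no path of $h$ edges and $|\F|=1$. In that case we skip the next subsection and put $s=0$.

\subsection{Finding paths with ends of equal colour}

Colour a non-hub edge of $\Pi$ with $i\in\{1,\dots,k\}$ if $\M$ links it to an edge in the $i$-th group of hubs. Each group has between $N/(2\Delta^2k)$ and $N/k$ edges, and at most half of the edges of $\Pi$ are in hubs. By Chebyshev's inequality, whp each colour occurs at least $c'N/k$ times, where $c'>0$ depends only on $\Delta$ and $D$.

Given $\Pi$, this colouring is exchangeable. Put $Q=\lceil2D/c'\rceil$, and consider the independent colouring in which each non-hub edge takes each colour with probability $\pi=1/(Qk)$ and is otherwise blank. Its colour counts are whp smaller than the true ones. So we can couple the two so that whp the independent colouring arises from the true one by erasing colours. We work with the independent colouring.

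We descend the tree of prefixes of words while examining the colours. For a prefix $x$, let $n(x)$ be the number of words that extend it. Put $b=\lceil\sqrt\Lambda\rceil$ and $\tau=1/(k\Delta^{b+1})$. A proper extension $y$ of $x$ is \emph{heavy} if it ends in the same segment as $x$ and $n(y)\ge\tau n(x)$. By the girth condition, $x$ and its heavy extensions all have different last edges.

We examine an edge either by reading its colour or by asking whether it has a given colour. An edge is \emph{worn} once its colour is known or it has given at least $k/4$ negative answers. Starting from the empty prefix, we apply the first applicable rule until $x$ is a full word.
\begin{itemize}
\item[(a)] If $x$ is empty, or ends a segment, or has a worn last edge, move to its child with the largest value of $n$.
\item[(b)] If $x$ has $k$ heavy extensions with unworn last edges, make a \emph{trial}. Read the colour of the last edge of $x$. If it is not blank, ask these $k$ edges in turn whether they have the same colour. At the first positive answer, record a \emph{success} and move to that extension. Otherwise stay at $x$.
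\item[(c)] Move to a heavy extension that either ends the segment or adds at least $b$ worn edges to $x$.
\end{itemize}

The extension needed in (c) exists. Suppose that it does not. Then every heavy extension lies fewer than $b$ steps below $x$, or fewer than $b$ steps below one of the at most $k-1$ heavy extensions with unworn last edge. So $x$ and its heavy extensions number at most $k\Delta^b$, and they have at most $k\Delta^{b+1}$ children. Every word extending $x$ passes through one of these children that is not heavy, although it lies in the same segment. This gives $n(x)<k\Delta^{b+1}\tau\,n(x)=n(x)$, a contradiction.

Let $T$ be the number of trials, $s$ the number of successes, and $B$ the final number of worn edges. A trial reveals at most two colours and produces at most $k$ negative answers, so $B\le6T$. Rule (a) lowers $\ln n(x)$ only when it leaves a worn edge, and then by at most $\ln\Delta$. A success or a use of (c) lowers it by at most $\ln(1/\tau)$. Since $n$ falls from $|\F|$ to 1,
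\begin{equation}\label{eq:account}
\ln|\F|\le\Bigl(s+\frac Nh+\frac Bb\Bigr)\ln\frac1\tau+B\ln\Delta .
\end{equation}

Given the past, the colours of the unworn edges are independent, and each colour not yet excluded for an edge has probability at least $\pi$. In a trial, let $a_i$ be the number of the $k$ candidate edges for which colour $i$ is not excluded. Put $a_i=0$ if $i$ is excluded for the last edge of $x$. Then $\sum_ia_i\ge k^2/2$, so the trial succeeds with conditional probability at least
\[
\sum_i\pi\bigl(1-(1-\pi)^{a_i}\bigr)\ge\frac{\pi^2}2\sum_ia_i\ge\frac1{4Q^2}.
\]
Azuma's inequality and a union bound over the number of trials give $T\le8Q^2s+\sqrt N$ whp. As $\eps\to0$, the constants $Q$ and $\Delta$ stay fixed, while $b\to\infty$, $h/\Lambda\to\infty$ and $\ln(1/\tau)/\Lambda\to1$. So \eqref{eq:account} yields
\[
\ln|\F|\lesssim s\Lambda .
\]

\subsection{Proof of \eqref{eq:b}}

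The successes give $s$ edge-disjoint paths inside one member of $\F$, each with first and last edges of the same colour. Shorten each path so that it runs, in $G$, between the midpoints of these two edges. The shortened paths are vertex-disjoint, because the system has maximum degree 2. Extend each of them by its two chords to two hub edges of the same group.

Let $U$ be the union of these paths with the subdivided hubs. Then $r(U)\ge s-J\ge s-N/h$. A component of $U$ involves only one group, and each hub edge receives at most one chord. So every block of $U$ has cycle rank at most $N/k$.

Add the remaining vertices to $U$. Then add edges of $G$ that join different components, one at a time, until the components are those of $G$. This creates no new cycle, and omits exactly $r(G)-r(U)$ edges of $G$. By \eqref{eq:break}, the resulting graph has an $\eps N$-dismantling set of at most $(N/k+2)/\eps\le2N/\Lambda^4$ vertices. By the Cauchy-Schwarz inequality at most $\sqrt{2D}\,N/\Lambda^2$ edges meet this set, and we delete them too. Therefore
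\[
N\bigl(\edec(G)-\edis(G,\eps N)\bigr)\ge s-O(N/\Lambda^2).
\]
Combined with the estimates of the last two subsections, this proves \eqref{eq:b}.

\subsection{Proof of \eqref{eq:c}}

It remains to show that $\ln|\F|\lesssim\ln Z(G)$. Put $u=\lceil\zeta N/h\rceil$. If the words have at most $4u$ segments, then $\ln|\F|\le4uh\ln\Delta\lesssim0$ and we are done.

Otherwise fix a word, and condition on $\Pi$ and on $|\M|\ge cN$. Draw an arc from one segment to another if $\M$ links one of the last $\lceil\zeta h\rceil$ edges of the first to one of the first $\lceil\zeta h\rceil$ edges of the second.

Two disjoint sets of $u$ segments determine in this way two disjoint sets of at least $\zeta^2N$ edges. Expose $\lfloor\min(c,\zeta^2/4)N\rfloor$ links of $\M$ one at a time. Each joins the two edge sets with conditional probability at least $(\zeta^2/2D)^2$. So the probability that no arc goes from the first set of segments to the second is at most $e^{-c''N}$, where $c''>0$ does not depend on $h$. There are at most $4^{N/h}$ pairs of sets. For large $h$, therefore, whp every pair has such an arc.

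A digraph on $n$ vertices that has an arc from $A$ to $A'$ for all disjoint $u$-sets $A,A'$ contains a directed path on at least $n-2u+1$ vertices~\cite{BKS}. An arc from the last $u$ vertices of this path to its first $u$ closes a directed cycle that misses at most $4u$ segments. Following its segments and chords gives a cycle of $G$.

The edges of $H$ that this cycle traverses completely all belong to the word. They omit at most $4uh+2\lceil\zeta h\rceil N/h\le7\zeta N$ of its edges. Hence one cycle of $G$ arises from at most $\exp(O(\zeta\ln(\Delta/\zeta))N)$ members of $\F$. By Markov's inequality, whp at least half of the members of $\F$ give a cycle. Since $\zeta$ is small, $\ln|\F|\lesssim\ln Z(G)$. This proves \eqref{eq:c} and completes the proof of Proposition~\ref{prop:three}.

\end{document}
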